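# ON THE ORDER OF SMOOTHNESS OF THE PROBABILITY OF MISCLASSIFICATION FOR LINEAR FEATURE SELECTION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Let $g(B)$ be the Bayes probability of misclassification for $m$ normal populations after the observations have been reduced by a $k\times n$ matrix $B$ of rank $k$. First-order differentiability of $g$ was settled in the 1970s. This note treats all orders. For arbitrary $m$, $k$ and a priori probabilities, we show that $g$ has a Taylor expansion at $B$ of every order below $1+\kappa(B)/2$. Here $\kappa(B)$ is a rank attached to the singular points of the Bayes decision boundary, and is infinite when there are none. For almost all populations and priors, this order is exact outside a set of matrices of codimension at least two. For two given populations and all but finitely many priors, it is exact at every $B$. For two populations we also prove that $g$ has a second-order expansion at every local minimum, with a remainder of order $5/2$, and that this exponent cannot be raised in general.

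## 1. Introduction

Let $\Pi_1,\dots,\Pi_m$, $m\ge2$, be normal populations in $E^n$ with means $\mu_i$, positive definite covariance matrices $\Sigma_i$, and a priori probabilities $\alpha_i>0$. For a $k\times n$ matrix $B$ of rank $k$, let $p_i(y,B)$ be the density of $y=Bx$ in $\Pi_i$, and put $f_i=\alpha_ip_i$ and $q_i=\log f_i$. The Bayes rule based on $y$ errs with probability
$$g(B)=1-\int_{E^k}\max_i f_i(y,B)\,dy .$$
Newton and quasi-Newton methods for minimizing $g$ rest on a quadratic approximation, so one would like to know how many derivatives $g$ has.

Guseman and Walker [1] considered $m=2$, $k=1$ and equal priors. They proved Gateaux differentiability where the transformed densities differ, and found a formula for the differential. Their theorems also assign the differential zero where the densities coincide. That clause fails when $\mu_1\ne\mu_2$; see (6) below. For general $m$ and $k$, Peters [2] gave a necessary and sufficient condition for Gateaux differentiability and showed that $g$ is differentiable at its local minima. See also Guseman, Peters and Walker [3], where the tractable formulas concern $k=1$. For $m=2$ and $k=1$, Wu and Hao [4] showed that $g$ is smooth almost everywhere.

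Below we bound the order of smoothness of $g$ at every $B$ (Theorem 1) and give conditions under which the bound is exact (Theorem 2). For two populations we raise Peters' result on minima from first to second order (Theorem 3), and reduce derivatives of $g$ to one-dimensional integrals for every $k$ (Theorem 4).

Related ideas occur in other subjects. Kitagawa, Mérigot and Thibert [5] obtain $C^{2,\alpha}$ regularity for a similar integral in optimal transport, under a transversality hypothesis. Condition (1) below is a real form of the Landau equations. The exponent at a single nondegenerate solution is the one predicted by the theory of Landau, Leray and Pham [6]. Theorem 1 requires neither transversality nor nondegeneracy, and the solutions of (1) need not be isolated or bounded. Its proof uses dyadic decomposition and standard methods for oscillatory integrals [7].

We write $\delta g(B;C)$ for the Gateaux differential with increment $C$, and use $\delta$ in the same way for other functions of $B$. The *order of smoothness* $\sigma(B)$ is the supremum of those $\gamma$ for which there is a polynomial $P$ with
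$$g(B+C)=P(C)+O(|C|^\gamma),\qquad C\to0 .$$

Call $i$ *optimal* at $y$ if $q_i(y,B)=\max_jq_j(y,B)$. A *singular tie* is a pair $(y,\lambda)$, with $0\neq\lambda\in E^m$, such that every index in $J=\{i:\lambda_i\ne0\}$ is optimal at $y$ and
$$\sum_i\lambda_i=0,\qquad \sum_i\lambda_i\nabla_yq_i(y,B)=0. \tag{1}$$
Let $\Lambda_J$ be the space of vectors supported in $J$ whose components sum to zero. A singular tie is a critical point of
$$L_J(y,\lambda)=\sum_{i\in J}\lambda_iq_i(y,B)\quad\text{on }E^k\times\Lambda_J .$$
Its *rank* is the rank of the Hessian of $L_J$ at that point. We define $\kappa(B)$ to be the least rank of a singular tie, and set $\kappa(B)=\infty$ if there is none.

The Hessian annihilates $(0,\lambda)$ and its $\lambda\lambda$ block vanishes, so a finite $\kappa(B)$ is at most $k+\min(k,m-2)$. When $m=2$, singular ties correspond to common zeros of $F=q_1-q_2$ and $\nabla_y F$. If there is one, then $\kappa(B)=\operatorname{rank}B(\Sigma_1-\Sigma_2)B^T$.

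Throughout, $\langle y\rangle=2+|y|^2$, and $\chi:E^1\to[0,1]$ is a smooth function equal to $1$ on $(-\infty,1]$ and to $0$ on $[2,\infty)$. A smooth function has *Gaussian decay* if it and each of its derivatives is $O(e^{-c|y|^2})$ for some $c>0$, uniformly in the other variables. For noninteger $\gamma$, $C^\gamma$ is the usual local Hölder class.

## 2. Higher Derivatives of the Probability of Misclassification

This section is devoted to the following theorem, in which the populations, the priors and $k$ are arbitrary.

**THEOREM 1.**

(a) *For every $B$, $\ \sigma(B)\ge1+\kappa(B)/2$.*

(b) *Let $\kappa\geq 1$ be an integer. If $\kappa(B)\ge\kappa$ throughout an open set $U$, then $g\in C^\gamma(U)$ for every $\gamma<1+\kappa/2$. In particular, $g$ is $C^\infty$ on any open set of matrices without singular ties.*

(c) *If the functions $f_i(\cdot,B)$ are pairwise distinct, then $\sigma(B)\ge3/2$. If in addition the priors are equal, then $\sigma(B)\ge2$.*

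*When $m=2$ and $\kappa$ is odd, the value $\gamma=1+\kappa/2$ is also allowed, both in (b) and in the expansion at any $B$ with $\kappa(B)\ge\kappa$.*

In the setting of [1], $F$ either vanishes identically or changes sign, and in the second case it has no double root. Thus $g$ is $C^\infty$ on the whole set where the transformed densities differ.

We need three lemmas. The first is an integrated form of the first variation formula of [1]–[3]. Let $R_i(B)$ be the set of $y$ at which $i$ is the least optimal index, and put
$$\Gamma(B)=-\sum_i\int_{R_i(B)}\frac{\partial f_i}{\partial B}(y,B)\,dy .$$

**Lemma 1.** *The function $g$ is locally Lipschitz, and $g(B+C)-g(B)=\int_0^1\Gamma(B+sC)\cdot C\,ds$ for small $C$.*

*Proof:* The Lipschitz property follows from the Gaussian decay of $\partial f_i/\partial B$. We have
$$g(B')\le1-\sum_i\int_{R_i(B)}f_i(y,B')\,dy,$$
with equality at $B'=B$, and the right side is smooth in $B'$. Hence the derivative of $s\mapsto g(B+sC)$ equals $\Gamma(B+sC)\cdot C$ wherever it exists. ∎

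**Lemma 2.** *For positive integers $p$ and $\kappa$ there is an integer $L$ with the following property. Let $M\ge2$, and let $\varphi$ be a real polynomial of degree at most three on $E^p$ whose derivatives of positive order at $w_0$ are bounded by $M$. Suppose that at $w_0$ either $|\nabla\varphi|\ge1/M$, or some principal minor of the Hessian, of order at least $\kappa$, has modulus at least $1/M$. Then, for $T\ge1$ and smooth $b$ supported in $|w-w_0|\le M^{-L}$,*
$$\Big|\int e^{\mathrm iT\varphi}\,b\,dw\Big|\le M^L\|b\|_{C^L}\,T^{-\kappa/2}.$$

*Proof:* In the first case $|\nabla\varphi|\ge1/(2M)$ on the ball, and $\kappa$ integrations by parts suffice.

In the second case, let the minor have order $r\geq\kappa$, and hold fixed the variables that do not occur in it. If the ball is small enough, the Hessian $H$ in the remaining $r$ variables satisfies $|H(w)v|\ge M^{-L_1}|v|$ throughout it, with $L_1$ depending only on $p$. The squared modulus of the integral in these variables is
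$$\iint e^{\mathrm iT[\varphi(w+v/2)-\varphi(w-v/2)]}\,b(w+v/2)\,\overline{b(w-v/2)}\,dw\,dv .$$
Since $\nabla\varphi$ is quadratic, the bracket has $w$-gradient exactly $H(w)v$. Its higher $w$-derivatives are $O(M|v|)$. After $r+1$ integrations by parts, the $w$-integral is therefore at most $M^{L_2}\|b\|_{C^{r+1}}^2(1+T|v|)^{-r-1}$, with $L_2$ depending only on $p$. Integration over $v\in E^r$ gives the factor $T^{-r}$. Now take square roots and integrate over the fixed variables. ∎

Let $F_1,\dots,F_d$ be real polynomials of degree at most two in $y$, with coefficients analytic in $B$, and put $\Phi(y,t,B)=\sum_jt_jF_j(y,B)$. Fix an integer $\kappa\ge1$. For a nonempty set $I\subset\{1,\dots,d\}$, regard $\Phi$ as a function of $y$ and $t_I=(t_j)_{j\in I}$. Let $P_I$ be the length of its gradient, plus the sum of the moduli of the principal minors of its Hessian of order at least $\kappa$. Set
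$$D(y,t,B)=\sum_IP_I\prod_{j\in I}|t_j| .$$

**Lemma 3.** *Let $K$ be a compact set of matrices and let $\varepsilon>0$. Let $a(y,t,B)$ have Gaussian decay and vanish unless $1/2\le|t|\le2$. It may depend on $T$, with uniform bounds. Suppose that, for some $N$, $D\ge\langle y\rangle^{-N}$ at the points of the support of $a$ with $B\in K$. Then*
$$W_T(B)=\iint a\,e^{\mathrm iT\Phi}\prod_{j=1}^d\Big(\frac\varepsilon T+\mathrm it_j\Big)^{-1}dt\,dy$$
*satisfies, for $B\in K$, $T\ge2$ and every multi-index $\beta$,*
$$|\partial_B^\beta W_T|\le C_\beta\,T^{|\beta|-\kappa/2}(\log T)^{d-1}. \tag{2}$$

*Proof:* Each differentiation in $B$ costs at most a factor $T$ and leaves an amplitude of the same kind. We may therefore take $\beta=0$ and fix $B$.

Split $a$ smoothly into pieces supported in $R\le\langle y\rangle\le4R$, for $R=1,2,4,\dots$. Let $M$ be a sufficiently high fixed power of $2R$. Split the $R$-th piece further, using a partition of unity on balls of radius $M^{-L}$ in $(y,t)$, with $L$ large and fixed. The number of balls, and the derivatives of any fixed order of the partition, are bounded by powers of $2R$.

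Consider a ball that meets the support of $a$. By the lower bound on $D$, there is a set $I$ such that, throughout the ball, $|t_j|\ge1/M$ for $j\in I$ and one fixed term of $P_I$ is at least $1/M$. Absorb the factors $(\varepsilon/T+\mathrm it_j)^{-1}$, $j\in I$, into the amplitude, and apply Lemma 2 in the variables $(y,t_I)$. There are at most $d-1$ other factors, and the modulus of each has integral $O(\log T)$ over $[-2,2]$.

The $R$-th piece is thus $O(R^{N'}e^{-cR}T^{-\kappa/2}(\log T)^{d-1})$ for some $N'$. Summing over $R$ gives (2). ∎

If (2) holds on a ball, then $\sum_{T=2,4,8,\dots}W_T$ is of class $C^\gamma$ there for every $\gamma<\kappa/2$. Indeed, write $\gamma=j+\theta$ with $j$ an integer and $0<\theta<1$. The increments of the $j$-th derivatives are bounded by a constant times
$$\sum_TT^{-\theta}\min(1,T|C|)=O(|C|^\theta).$$
When $d=1$ and $\kappa$ is odd, the same argument allows $\gamma=\kappa/2$.

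*Proof of Theorem 1:* We treat (a) and (b) together. For (a), let $K=\{B_0\}$ and let $\kappa$ be any integer with $1\le\kappa\le\kappa(B_0)$. The case $\kappa(B_0)=0$ is covered by Lemma 1. For (b), let $K$ be a closed ball in $U$.

Fix $i$, let $d=m-1$, and let $F_1,\dots,F_d$ be the differences $q_i-q_j$, $j\ne i$. Put $Y=\sum_j\max(0,-F_j)$, so that $Y=0$ exactly where $i$ is optimal.

We claim that $D+Y>0$ for $B\in K$ and $t\ne0$. Suppose that $Y=0$, and let $I$ be the support of $t$. If the gradient of $\Phi$ in $(y,t_I)$ is nonzero, then $D>0$. If it is zero, write $\Phi=\sum_l\lambda_lq_l$. Then $(y,\lambda)$ is a singular tie, and its function $L_J$ is the restriction of $\Phi(y,t_I)$ to a linear subspace. The Hessian in $(y,t_I)$ therefore has rank at least $\kappa$. A symmetric matrix has a nonzero principal minor whose order is its rank, so again $D>0$.

The minimum of $D+Y$ over $|y|\le R$, $1/2\le|t|\le2$, $B\in K$ is thus a positive function of $R$. This function is globally subanalytic, and such functions are polynomially bounded at infinity [8]. Applying this to its reciprocal, we find $N$ such that
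$$D+Y\ge\langle y\rangle^{-N}\qquad(B\in K,\ 1/2\le|t|\le2). \tag{3}$$
The local Lipschitz constant of $D+Y$ in $B$ is at most a power of $\langle y\rangle$. So in case (a) there is $N'$ such that $D+Y\ge\frac12\langle y\rangle^{-N}$ whenever $|B-B_0|\le\langle y\rangle^{-N'}$. Define
$$\omega_1=\prod_j\chi\big(-8d\langle y\rangle^NF_j\big),\qquad
\omega_2=\begin{cases}\chi\big(2\langle y\rangle^{2N'}|B-B_0|^2\big)&\text{in case (a)},\\ 1&\text{in case (b)}.\end{cases}$$
From now on $B$ ranges over a small closed ball about $B_0$ in case (a), and over $K$ in case (b). We have $\omega_1=1$ on $R_i(B)$, and $D\ge\frac14\langle y\rangle^{-N}$ on the support of $\omega_1\omega_2$.

For small $\varepsilon>0$, the function $a=\omega_1\omega_2\,e^{\varepsilon\sum F_j}\,\partial f_i/\partial B$ has Gaussian decay, and
$$V(B):=\int_{R_i(B)}\omega_2\frac{\partial f_i}{\partial B}\,dy=\int a\prod_j\mathbf 1_{\{F_j>0\}}e^{-\varepsilon F_j}\,dy .$$
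The zero sets of the $F_j$ can be ignored here. Indeed, if $F_j(\cdot,B)\equiv0$, then $D=0$ when $t$ is the $j$-th unit vector, so $\omega_1\omega_2$ vanishes for all $y$.

The Fourier transform of $\mathbf 1_{\{x>0\}}e^{-\varepsilon x}$ is $(\varepsilon+\mathrm it)^{-1}$. Fourier inversion with the multiplier $\chi(|t|/T)$ is convolution with an approximate identity, so it converges boundedly at points of continuity. Hence
$$V(B)=\lim_{T\to\infty}(2\pi)^{-d}\iint a\,e^{\mathrm i\Phi}\,\chi(|t|/T)\prod_j(\varepsilon+\mathrm it_j)^{-1}dt\,dy. \tag{4}$$
The integral with $T=1$ is smooth in $B$. After the substitution $t\to Tt$, the difference between the integrals for $T$ and $T/2$ is the $W_T$ of Lemma 3, with amplitude $a\,[\chi(|t|)-\chi(2|t|)]$. Therefore $V\in C^\gamma$ for $\gamma<\kappa/2$, and also for $\gamma=\kappa/2$ if $m=2$ and $\kappa$ is odd.

Now sum over $i$. In case (b), $\Gamma\in C^\gamma$. In case (a), $\omega_2=1$ unless $\langle y\rangle^{2N'}>1/(2|B-B_0|^2)$. So $\Gamma$ differs from a $C^\gamma$ function by a term which is $O(|B-B_0|^j)$ for every $j$. Lemma 1 now gives (a), (b) and the final assertion.

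For (c), let $h=|C|$ and $R=\log(1/h)$. The region $|y|>R$ contributes $O(h)$ to $\Gamma$. In $|y|\le R$, the sets $R_i(B+C)$ and $R_i(B)$ differ only where some nonzero polynomial $q_j(\cdot,B)-q_l(\cdot,B)$ is $O(hR^2)$.

In suitable affine coordinates, this polynomial is $\pm y_1^2\pm\dots\pm y_r^2$ plus either $y_{r+1}$ or a constant. Integrating first in one or two coordinates, one finds that the set in question has measure $O(h^\gamma)$ for all $\gamma<1$. The only exception is the polynomial $\pm y_1^2$, for which the bound holds for all $\gamma<1/2$. With equal priors the exception cannot occur, since distinct densities must cross. Thus $\Gamma(B+C)-\Gamma(B)=O(h^\gamma)$, and Lemma 1 completes the proof. ∎

*Remark.* For Lemma 1 and for (a) and (b), we used only that each $q_i$ is a quadratic polynomial with negative definite leading part, whose coefficients depend analytically on a finite-dimensional parameter. The parameter need not be $B$, and the $\alpha_i$ need not sum to one.

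## 3. The Exact Order of Smoothness

We now ask when equality holds in Theorem 1(a). For two populations, write $\mu=\mu_1-\mu_2$ and $\Delta=\Sigma_2-\Sigma_1$. On the set of $r\times n$ matrices $B$ for which $B\Delta B^T$ is invertible, define
$$\Psi_r(B)=\frac12\log\frac{|B\Sigma_2B^T|}{|B\Sigma_1B^T|}+\frac12(B\mu)^T(B\Delta B^T)^{-1}B\mu .$$
Completing the square shows that the value of $F(\cdot,B)$ at its unique critical point is $\log(\alpha_1/\alpha_2)+\Psi_r(B)$.

**THEOREM 2.**

(a) *Fix $m$, $n$ and $k$. For almost every choice of means, covariance matrices and priors, $\sigma(B)=1+\kappa(B)/2$ for all $B$ outside a finite union of submanifolds of codimension at least two.*

(b) *Let $m=2$. Suppose that $\alpha_1\ne\alpha_2$ or $\mu\ne0$, and that $\log(\alpha_2/\alpha_1)$ is not a critical value of any of $\Psi_1,\dots,\Psi_k$. Then $\sigma(B)=1+\kappa(B)/2$ for every $B$. These hypotheses hold for all but finitely many priors when the populations are given, and for almost all populations when the priors are given.*

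To bound $\sigma$ from above we use test functions. If $\sigma(B)>\gamma$, $N>\gamma$ is an integer and $\omega\in C_c^\infty(E^1)$, then
$$\int\omega^{(N)}(s)\,g(B+hsC)\,ds=o(h^\gamma)\qquad(h\downarrow0),$$
because $\omega^{(N)}$ annihilates polynomials of degree less than $N$. The next lemma shows when this fails. In it, $\phi$ is the standard normal density on $E^p$, and $p=0$ is allowed.

**Lemma 4.** *Let $\gamma>0$, and for small $s$ let $G(s)=\iint e^{\mathrm itc(z,s)}A(t,z,s)\,dt\,dz$, where $t\in E^1$ and $z\in E^p$. Assume the following.*

(i) *$c$ is a real polynomial of degree at most two in $z$, with coefficients smooth in $s$, and $c(z,0)=0$.*

(ii) *$A$ and each of its $s$-derivatives is $O((1+|t|)^{-1-\gamma}e^{-c'|z|^2})$ for some $c'>0$.*

(iii) *$|t|^{1+\gamma}A\to K_\pm\phi(z)$ as $t\to\pm\infty$ and $s\to0$, where $|K_+|=|K_-|\ne0$.*

(iv) *$c_1(z)=\partial_sc(z,0)$ is affine, and $c_1(0)\ne0$.*

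*Then for each integer $N\ge\gamma+1$ there is $\omega\in C_c^\infty(E^1)$ such that $h^{-\gamma}\int\omega^{(N)}(s)G(hs)\,ds$ has a nonzero limit as $h\downarrow0$.*

*Proof:* Substitute $t=\tau/h$ and integrate first in $s$. Estimating directly when $h+|\tau|\ge1$, and after $N$ integrations by parts otherwise, we bound the resulting integrand by a constant times
$$\min\{1,(h+|\tau|)^N\}\,(h+|\tau|)^{-1-\gamma}e^{-c''|z|^2}=O\big((1+|\tau|)^{-1-\gamma}e^{-c''|z|^2}\big).$$
So dominated convergence applies. Put $\tilde\omega(x)=\int\omega(s)e^{\mathrm ixs}ds$ and $M_\pm=\int_{\pm c_1>0}|c_1|^\gamma\phi\,dz$. After the substitution $x=\tau c_1(z)$, the limit is
$$\int(-\mathrm ix)^N\,\tilde\omega(x)\,|x|^{-1-\gamma}\,\zeta_{\operatorname{sgn}x}\,dx,\qquad \zeta_\pm=K_\pm M_++K_\mp M_- .$$
By (iv), $c_1$ is a possibly constant normal variable with nonzero mean, so $M_+\ne M_-$. Hence $\zeta_\pm\ne0$. A nonzero tempered distribution cannot annihilate $\tilde\omega$ for every $\omega\in C_c^\infty$. ∎

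*Proof of Theorem 2(a):* Call $B$, or the tuple $q=(q_1,\dots,q_m)$, *simple* if the following hold:

- it has exactly one singular tie $(y_0,\lambda)$, up to multiples of $\lambda$;
- the support $J$ of $\lambda$ contains every index optimal at $y_0$;
- the rank of the tie is $k+l-2$, where $l=|J|$.

We first prove equality when $B$ is simple and, for some $C$,
$$\sum_i\lambda_i\,\delta q_i(y_0,B;C)\ne0. \tag{5}$$

Let $\kappa=k+l-2$, and let $\chi_0(y)$ be a smooth cutoff with small support, equal to $1$ near $y_0$. Split the integrals defining $\Gamma(B+sC)\cdot C$ by the weights $\chi_0$ and $1-\chi_0$. The proof of Theorem 1(a) applies to the second part, with $y$ restricted in (3) to the complement of a small open ball about $y_0$. There are no singular ties in that set, so this part has expansions of all orders at $s=0$.

In the first part only indices in $J$ occur. For each $i\in J$ use (4), with $d=l-1$ and with $\chi_0$ in place of $\omega_1\omega_2$. Put $\eta_j=-t_j$ for $j\ne i$ and $\eta_i=\sum t_j$. The phase becomes $L_J(y,\eta)$, and $dt$ becomes a measure on $\Lambda_J$ that is the same for all $i$.

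Insert a smooth cutoff, homogeneous of degree zero, to a narrow double cone about $\pm\lambda$. Away from these two directions the gradient terms of $D$ do not all vanish, provided the support of $\chi_0$ is small. By Lemma 3, applied with arbitrarily large rank, the complementary part is smooth in $s$. So is the contribution of bounded $\eta$.

Inside the cone write $\eta=\tau(\lambda+\eta')$ with $\eta'\perp\lambda$. The Jacobian is a constant times $|\tau|^{l-2}$. As a function of the $\kappa$ variables $(y,\eta')$, $L_J(y,\lambda+\eta')$ has a single critical point, which is nondegenerate. Its critical value $c(s)$ vanishes at $s=0$, and $c'(0)$ is the sum in (5). At this point, for $s=0$ and large $|\tau|$, the sum over $i$ of the amplitudes is asymptotic to
$$\max_jf_j(y_0,B)\,(-\mathrm i\tau)^{1-l}\,\frac{\sum_i\lambda_i\,\delta q_i(y_0,B;C)}{\prod_{j\in J}\lambda_j}\ne0 .$$

By the Morse lemma with parameters and stationary phase [7, §7.7], the contribution of the cone has the form $\int e^{\mathrm i\tau c(s)}A(\tau,s)\,d\tau$, where (i)–(iv) hold with $p=0$ and $\gamma=\kappa/2$. Lemma 1 gives
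$$\int\omega^{(N+1)}(s)\,g(B+hsC)\,ds=-h\int\omega^{(N)}(s)\,\Gamma(B+hsC)\cdot C\,ds .$$
Lemma 4 therefore shows that $\sigma(B)\le1+\kappa/2$, and Theorem 1 gives equality.

It remains to show that this situation is generic. Let $\nu$ be the dimension of the space of $m$-tuples of polynomials of degree at most two on $E^k$. Let $Z$ be the semialgebraic set of tuples which have a singular tie but are not simple. We claim that $\dim Z\le\nu-2$. We use the standard facts on dimension, stratification and selection for semialgebraic sets [9].

For each $J$, consider the triples $(q,y,\lambda)$ such that $\lambda\in\Lambda_J$ is a unit vector with support $J$ and $(y,\lambda)$ is critical for $L_J$. The pair $(y,\lambda)$ has $k+l-2$ degrees of freedom and imposes $k+l-1$ independent linear conditions on $q$. The triples therefore form a manifold of dimension $\nu-1$. Simplicity can fail in three ways.

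- The rank is less than $k+l-2$. This happens exactly where the projection of the manifold to $q$ is not an immersion. The image of that set has dimension at most $\nu-2$.
- An index outside $J$ is optimal. This imposes one more independent linear condition on $q$.
- There are two essentially different singular ties. Suppose this occurs on a set of dimension $\nu-1$. On some smooth piece of hypersurface, both ties can then be chosen smoothly and with fixed supports. Differentiate the identity $\sum\lambda_iq_i(y)=0$ along this piece. Since $(y,\lambda)$ is critical, the functional $\dot q\mapsto\sum\lambda_i\dot q_i(y)$ annihilates the tangent space. The functionals of the two ties are thus proportional. Testing on constant and linear polynomials shows that the ties have proportional $\lambda$ and the same $y$, a contradiction.

This proves the claim. Now let the $\alpha_i$ be arbitrary positive numbers, noting that a common factor changes neither $\sigma$ nor the ties. For each $B$, the map from $(\mu_i,\Sigma_i,\alpha_i)_{i\le m}$ to $q$ is a submersion. By the parametric transversality theorem, for almost every choice of these parameters the map $B\mapsto q$ is transverse to each of the finitely many strata of $Z$. The preimage of $Z$ is then a finite union of submanifolds of codimension at least two.

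Finally, by Sard's theorem, for almost all priors and for every $J$ and $i\in J$, zero is a regular value of $(y,B)\mapsto(q_j-q_i)_{j\in J\setminus\{i\}}$. Together with (1), this gives (5) at every singular tie. Since $\sigma(B)=\infty$ when there is no singular tie, (a) follows. ∎

Before proving (b) we derive a representation of $g$ for two populations. Suppose that $r=\kappa(B)$ satisfies $1\le r<\infty$. Affine changes of $y$ do not affect $g$. After diagonalizing both covariance matrices and translating, we may write $y=(u,z)\in E^r\times E^{k-r}$ and
$$F(y,B)=\tfrac12u^THu,\qquad H\text{ invertible}.$$
Here $z$ is standard normal and independent of $u$ in both populations. Its two means agree because $F$ has a critical point.

**Lemma 5.** *In this situation, for $B'$ near $B$,*
$$g(B')=\iint e^{\mathrm itc(z,B')}A(t,z,B')\,dt\,dz .$$
*Conditions (i)–(iii) of Lemma 4 hold with $B'-B$ in place of $s$, with $\gamma=1+r/2$, and with $K_\pm=K_0e^{\pm\mathrm i\pi\varsigma/4}$, where $K_0>0$ and $\varsigma$ is the signature of $H$. Moreover $\delta c(z,B;C)=\delta F((0,z),B;C)$.*

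*Proof:* Completing the square in $u$ gives
$$F(y,B')=\tfrac12(u-\bar u)^TH(B')(u-\bar u)+c(z,B'),$$
where $\bar u$ is affine and $c$ is of degree at most two in $z$. Both are analytic in $B'$ and vanish at $B'=B$. This proves (i) and the formula for $\delta c$.

Next, $g=\int\sqrt{f_1f_2}\,e^{-|F|/2}dy$, and
$$e^{-|x|/2}=\frac1{2\pi}\int\frac{e^{\mathrm itx}}{1/4+t^2}\,dt .$$
Write $\sqrt{f_1f_2}$ at the point $(\bar u+u,z)$ as $\exp(b_0+b^Tu-\frac12u^TPu)$, with $P$ positive definite. Integration in $u$ gives the stated representation, with
$$A=\frac{(2\pi)^{r/2-1}}{1/4+t^2}\,|P-\mathrm itH|^{-1/2}\exp\big(b_0+\tfrac12b^T(P-\mathrm itH)^{-1}b\big),\qquad H=H(B').$$
Since $\operatorname{Re}(P-\mathrm itH)^{-1}\le P^{-1}$, the exponential is bounded in modulus by $\max_u\sqrt{f_1f_2}=O(e^{-c'|z|^2})$. Since $(P-\mathrm itH)^{-1}=O((1+|t|)^{-1})$, differentiation in $B'$ produces only factors that are bounded in $t$ and polynomial in $z$. This gives (ii). Letting $t\to\pm\infty$ in the formula gives (iii). ∎

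*Proof of Theorem 2(b):* Let $r=\kappa(B)<\infty$. If $r=0$, then $f_1\equiv f_2$, so $\alpha_1=\alpha_2$ and hence $\mu\ne0$. From $g=\frac12-\frac12\int|f_1-f_2|$ we obtain
$$g(B+sC)=\frac12-\frac{|s|}2\int|\delta f_1-\delta f_2|\,dy+O(s^2). \tag{6}$$
The first moment of $\delta f_1-\delta f_2$ is $C\mu/2$. Choosing $C$ with $C\mu\ne0$, we see that $g$ is not Gateaux differentiable at $B$ and that $\sigma(B)=1$.

Now let $r\ge1$. Let $B_1$ consist of the rows of $B$ that produce $u$, and let $C$ change only these rows, by $C_1$. Put $e_i(y)=E[C_1x\mid y,\Pi_i]$, which is affine in $y$. Differentiating the expectation of a test function gives
$$\delta f_i=-\operatorname{div}_u(f_ie_i),\qquad \delta q_i=-\operatorname{div}_ue_i-e_i\cdot\nabla_uq_i. \tag{7}$$
As $\nabla_uq_i$ does not depend on $z$, the function $c_1(z)=\delta F((0,z),B;C)$ is affine.

Since $z$ is centered and independent of $u$, we have $E[C_1x\mid u,\Pi_i]=e_i(u,0)$. Thus $c_1(0)$ is the variation of $F(\cdot,B_1)$ at its critical point, which is $\delta\Psi_r(B_1;C_1)$. But $\Psi_r(B_1)=\log(\alpha_2/\alpha_1)$, so by hypothesis $c_1(0)\ne0$ for some $C_1$. Lemmas 4 and 5 give $\sigma(B)\le1+r/2$, and Theorem 1 gives equality.

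The gradient of $\Psi_r$ is rational. Its critical set is therefore a finite union of connected manifolds, on each of which $\Psi_r$ is constant. So only finitely many priors are excluded.

As a function of $B$ and the population parameters together, $\Psi_r$ has no critical point: vary $\mu$ if $B\mu\ne0$, and rescale $\Sigma_2$ if $B\mu=0$. The last assertion now follows from parametric transversality. ∎

At a minimum more is true, and no priors or populations need be excluded.

**THEOREM 3.** *Let $m=2$, and let $g$ have a local minimum at $B$. Then there is a positive semidefinite quadratic form $Q$ with*
$$g(B+C)=g(B)+Q(C)+O(|C|^{5/2}).$$
*Moreover $\sigma(B)\ge1+\frac12\min(k,\operatorname{rank}\Delta)$.*

*Proof:* By Theorem 1 we may assume that $r=\kappa(B)<\infty$. If $F$ does not change sign, then $g(B)=\min(\alpha_1,\alpha_2)$. This is an upper bound for $g$, so $g$ is constant near $B$. We may therefore assume that $H$ is indefinite, and in particular that $r\ge2$.

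We first show that $r=\min(k,\operatorname{rank}\Delta)$. Suppose $r<k$. Keep the rows $B_1$ that produce $u$, and replace the other rows by any nearby matrix $B_2'$, obtaining $B'$. The rule given by the sign of $u^THu$ is still available, and its error is $g(B)\le g(B')$. It is thus a Bayes rule for $B'$.

It follows that $F(\cdot,B')$ vanishes on the cone $u^THu=0$. A polynomial of degree at most two that vanishes on the cone of an indefinite form is a multiple of that form, as division with respect to $u_1$ shows. Hence $\operatorname{rank}B'\Delta B'^T\le r$. Taking the Schur complement, we get
$$B_2'\big[\Delta-\Delta B_1^T(B_1\Delta B_1^T)^{-1}B_1\Delta\big]B_2'^T=0$$
for all $B_2'$ in an open set. The bracket therefore vanishes, and $\operatorname{rank}\Delta=r$.

Theorem 1 now gives the bound on $\sigma(B)$. When $r\ge3$ it also gives an expansion with remainder $O(|C|^{5/2})$.

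There remains the case $r=2$, $\varsigma=0$. Fix $C$, put $c_1=\delta c(\cdot,B;C)$, and let $X(s)$ be the integrand of Lemma 5 at $B+sC$. Apart from a factor $e^{-c'|z|^2}$ in the error terms,
$$X^{(j)}(s)=O((1+|t|)^{j-3}),\qquad X''(0)=-t^2c_1^2A+O((1+|t|)^{-2}).$$
Estimate $X(h)+X(-h)-2X(0)$ directly for $|t|>1/h$, and by Taylor's formula with fourth-order remainder for $|t|\le1/h$. Since $K_+=K_-=K_0$, we obtain
$$g(B+hC)+g(B-hC)-2g(B)=-\Big(2K_0\int c_1^2\,\phi\,dz+o(1)\Big)h^2\log\frac1h .$$
The left side is nonnegative for small $h$, so $c_1\equiv0$ for every $C$. Consequently $c(z,B+C)=O(|C|^2\langle z\rangle)$.

For $1<\theta<2$ we have $|e^{\mathrm ix}-1-\mathrm ix|\le2|x|^\theta$, and hence
$$g(B+C)=\iint(1+\mathrm itc)A\,dt\,dz+O(|C|^{2\theta}).$$
By (ii), the integral is a smooth function of $C$. Thus $\sigma(B)\ge4$ in this case.

In all cases, minimality forces the linear term of the expansion to vanish and the quadratic term to be positive semidefinite. ∎

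## 4. Computational Procedure

For two populations, the reduction of $g$ to a single integral by means of characteristic functions is classical [10]. Lemma 3 tells us how often such an integral may be differentiated, and how fast its truncations converge.

Put $s=\frac12+\mathrm it$, $\Sigma=(1-s)\Sigma_1+s\Sigma_2$, $S_i=B\Sigma_iB^T$, $S=B\Sigma B^T$ and $b=S^{-1}B\mu$. A Gaussian integration gives
$$Z(t,B):=\int f_1^sf_2^{1-s}\,dy=\alpha_1^s\alpha_2^{1-s}\,\frac{|S_1|^{(1-s)/2}|S_2|^{s/2}}{|S|^{1/2}}\exp\Big(-\frac{s(1-s)}2\,b^TB\mu\Big),$$
where $|S|^{1/2}$ is continuous in $t$ and positive at $t=0$. Its gradient is
$$\frac{\partial Z}{\partial B}=Z\Big[(1-s)S_1^{-1}B\Sigma_1+sS_2^{-1}B\Sigma_2-S^{-1}B\Sigma-s(1-s)\,b\,(\mu^T-b^TB\Sigma)\Big].$$
Every higher derivative is likewise $Z$ times a rational function of $t$ and $B$.

**THEOREM 4.** *Let $m=2$, let $\kappa\ge1$ be an integer, and suppose that $\kappa(B)\ge\kappa$ on an open set $U$. (This holds, for example, if $\operatorname{rank}B\Delta B^T\ge\kappa$ on $U$.) If $|\beta|<1+\kappa/2$, then as $T\to\infty$, uniformly on compact subsets of $U$,*
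$$\partial_B^\beta g(B)=\frac1{2\pi}\int_{-2T}^{2T}\chi(|t|/T)\,\frac{\partial_B^\beta Z(t,B)}{1/4+t^2}\,dt+O\big(T^{|\beta|-1-\kappa/2}\big).$$

*Proof:* Let $g_T$ denote the first term on the right when $\beta=0$. We have $Z=\int\sqrt{f_1f_2}\,e^{\mathrm itF}dy$, so the identity used in Lemma 5 shows that $g_T\to g$.

After the substitution $t\to Tt$, the difference $g_T-g_{T/2}$ is $T^{-1}$ times an integral of the form in Lemma 3, with $d=1$. For $1/2\le|t|\le2$ we have $Y\le|F|\le2D$. So (3) gives the required lower bound on $D$ for all $y$, without cutoffs. Hence
$$\partial_B^\beta(g_T-g_{T/2})=O(T^{|\beta|-1-\kappa/2}).$$
Summing over $2T,4T,\dots$ proves the theorem. ∎

Thus, when $\operatorname{rank}B\Delta B^T\ge3$, the gradient and Hessian needed for a Newton step can be found by one-dimensional quadrature, however large $k$ is. On an open set without singular ties, the truncation error of every derivative decreases faster than any power of $T$.

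## 5. Examples

The two cases below show that the exponents in Theorems 1(a) and 3 are attained. In both, $n=k+1$, $x=(y,w)$ and $B=(I_k,0)$.

### Case 1. Every positive rank is attained with equality

Let $1\le\kappa\le k+\min(k,m-2)$. Put $\rho=\max(0,\kappa-k)$ and $r=\kappa-2\rho$, and write $y=(u,u',z)\in E^\rho\times E^r\times E^{k-\rho-r}$. Let $a_0,\dots,a_\rho$ be the vertices of a simplex in $E^\rho$ with centroid $0$. Take $\rho+2$ populations with
$$q_j=c_0-\tfrac12|y|^2+a_j\cdot u\quad(0\le j\le\rho),\qquad q_*=c_0-\tfrac12|y|^2-\tfrac12|u'|^2 .$$
Any remaining populations are copies of $\Pi_0$ with half its prior, and $c_0$ normalizes the priors. In $\Pi_*$ let $w$ be $-y_1$ plus an independent standard normal variable. In the other populations let $w$ be standard normal and independent of $y$.

The singular ties lie on $u=u'=0$, with $\lambda$ proportional to $(1,\dots,1,-\rho-1)$. Their rank is $2\rho+r=\kappa$.

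Replace the first feature by $y_1+sw$, and put $W=\max_ja_j\cdot u+\frac12|u'|^2$. This is comparable to $|u|+|u'|^2$. Uniformly for $|y|\le|s|^{-1/2}$,
$$q_*-\max_{0\le j\le\rho} q_j=s-W+o(|s|+W).$$
Hence $\int(f_*-\max_{0\le j\le\rho}f_j)_+\,dy$ is comparable to $s^{1+\rho+r/2}$ for $s>0$, and is smaller than every power of $|s|$ for $s<0$. The remaining term of $1-g$, namely $\int\max_{0\le j\le\rho}f_j\,dy$, is smooth by Theorem 1(b) and the Remark. Therefore $\sigma(B)=1+\kappa/2$.

### Case 2. A global minimum with $\sigma(B)=1+k/2$, for each $k\ge3$

Let $m=2$, $H=\frac12\operatorname{diag}(1,-1,\dots,-1)$ and $F=\frac12y^THy$. Let $f_1$ be proportional to $\exp(-y_1-\frac12|y|^2)$ and let $f_2=f_1e^{-F}$, normalized to have total mass one together. On the cone $F=0$ put $d\nu=f_1\,dS/|\nabla F|$, where $dS$ is surface measure.

Choose a nonzero affine function $\varphi$ with $\int\varphi(y)\,y\,d\nu=0$. This is possible because there are $k$ equations in $k+1$ unknowns. The function $\varphi$ is not a multiple of $1+y_1$. Indeed, by the symmetry $y\to-y$, the integral $\int(1+y_1)y_1\,d\nu$ is a positive multiple of
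$$\int_{F=0}(y_1^2\cosh y_1-y_1\sinh y_1)\,e^{-|y|^2/2}\,\frac{dS}{|\nabla F|}>0 .$$

Let $w$ be an independent standard normal variable in $\Pi_2$, and $\varepsilon\varphi(y)$ plus such a variable in $\Pi_1$. For $v\in E^k$, let $G(v,\varepsilon)$ be the probability of misclassification for the features $y+vw$. By Theorem 1(b) and the Remark, $G$ is $C^2$ near $(0,0)$. By Lemma 1, (7) and the divergence theorem,
$$\nabla_vG(0,\varepsilon)=-\varepsilon\int\varphi\,Hy\,d\nu=0 .$$

When $\varepsilon=0$, passing to $y+svw$ adds $s^2vv^T$ to both covariance matrices. Applying Lemma 1 with parameter $s^2$, we find
$$\frac{d^2}{ds^2}G(sv,0)\Big|_{s=0}=\int_{F<0}(v\cdot\nabla)^2(f_1-f_2)\,dy=\int(v\cdot Hy)^2\,d\nu>0\qquad(v\ne0).$$
So for small $\varepsilon$, $G(\cdot,\varepsilon)$ is strictly convex on a fixed ball about $0$, and has its minimum there at $0$.

The function $g$ depends only on the row space of $B$, and $v$ is a local coordinate on the compact manifold of row spaces. For $\varepsilon=0$, $y$ is sufficient, so $B$ is a global minimizer. Its row space is the only minimizing one, since the Bayes region in $E^{k+1}$ is invariant under translation along no line other than the $w$-axis. By compactness, all global minimizers lie in the above ball when $\varepsilon$ is small. Hence $B$ remains a global minimizer.

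Finally, for $C=(0,v)$, formula (7) gives
$$\delta F(0,B;C)=-\varepsilon\,\big(v\cdot\nabla\varphi-\varphi(0)v_1\big).$$
If $\varepsilon\ne0$, this is nonzero for some $v$, because $\varphi$ is not a multiple of $1+y_1$. Lemmas 4 and 5 and Theorem 1 give $\sigma(B)=1+k/2$. For $k=3$ this is the exponent $5/2$ of Theorem 3.

## 6. Concluding Remarks

For three or more populations, the inequality of Theorem 1(a) can be strict at a degenerate tie. For example, if $q_1-q_2=q_2-q_3=\varepsilon y_1y_2$ with $\varepsilon\ne0$, then $\kappa(B)=0$, while Theorem 1(c) gives $\sigma(B)\ge3/2$. We have not determined $\sigma(B)$ on the exceptional set of Theorem 2(a).

Theorems 3 and 4 are proved for two populations only. The constants in our estimates depend on the dimensions and on the populations, and the procedure of Section 4 has not been tested numerically.

## REFERENCES

1. L. F. Guseman, Jr. and H. F. Walker, On Minimizing the Probability of Misclassification for Linear Feature Selection, JSC Internal Technical Note JSC-08412, NASA, 1973.
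2. B. C. Peters, On Differentiating the Probability of Error in the Multipopulation Feature Selection Problem, II, Report #31, NAS-9-12777, University of Houston, Department of Mathematics, 1974.
3. L. F. Guseman, Jr., B. C. Peters, Jr. and H. F. Walker, On Minimizing the Probability of Misclassification for Linear Feature Selection, Ann. Statist. 3 (1975), 661–668.
4. R. Wu and N. Hao, Quadratic Discriminant Analysis by Projection, arXiv:2108.09005.
5. J. Kitagawa, Q. Mérigot and B. Thibert, Convergence of a Newton Algorithm for Semi-Discrete Optimal Transport, arXiv:1603.05579.
6. F. Pham, Singularities of Integrals, Springer, London, 2011.
7. L. Hörmander, The Analysis of Linear Partial Differential Operators I, Springer, Berlin, 1983.
8. L. van den Dries, A Generalization of the Tarski–Seidenberg Theorem, and Some Nondefinability Results, Bull. Amer. Math. Soc. 15 (1986), 189–193.
9. J. Bochnak, M. Coste and M.-F. Roy, Real Algebraic Geometry, Springer, Berlin, 1998.
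10. K. Fukunaga and T. F. Krile, Calculation of Bayes' Recognition Error for Two Multivariate Gaussian Distributions, IEEE Trans. Computers C-18 (1969), 220–229.
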